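# Counting Completions of Incomplete Databases under Bag Semantics: One Unary Relation Is Already Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló and Monet proved that the completions of an incomplete database can be counted in polynomial time when the schema is fixed and unary and all nulls share one finite domain. They used set semantics and left bag semantics open. We show that this tractability does not extend to bags, even approximately. If the input may repeat facts, then counting the bag completions of a single unary relation over a common domain is #P-hard, and has no fully polynomial-time randomized approximation scheme (FPRAS) unless NP = RP. Equivalently, both lower bounds hold for counting the monomials of a power-sum symmetric polynomial whose partition and number of variables are given in unary. We also prove #P-hardness for binary Codd tables over a common domain that contain no ground fact. With further lower bounds and matching algorithms, we obtain exact and approximate dichotomies under bag semantics for all constant-free unions of Boolean conjunctive queries.

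## 1. Introduction

**Context.** An incomplete database contains nulls, each standing for an unknown element of a finite domain. A valuation chooses these elements and produces a completion. Arenas, Barceló and Monet [1] introduced the problems of counting the valuations and the completions that satisfy a fixed Boolean query, and classified them for self-join-free conjunctive queries. They distinguish naive tables from Codd tables, where no null is repeated. They also distinguish non-uniform domains from uniform ones, which are shared by all nulls.

For completions they found just one tractable case: uniform domains and unary relations. Their completions are sets, so facts that become equal are merged. SQL keeps duplicates, and [1] closes by asking what happens under bag semantics.

One might expect bags to be easier. Completions are hard to count because different valuations can give the same database, and keeping duplicates makes this happen less often. We show that the one tractable case in fact becomes inapproximable, unless NP = RP.

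**Problems studied.** Let $q$ be a constant-free union of Boolean conjunctive queries (UCQ), possibly with self-joins. The number of satisfying valuations is the same under both semantics. We therefore study $\#\mathsf{BComp}(q)$, the problem of counting the distinct *bag* completions that satisfy $q$. We consider three kinds of input:

- *naive* tables, which are bags of facts;
- *duplicate-free* tables, which are the naive tables of [1], now with bags as completions;
- *Codd* tables.

**Our dichotomies.** Table 1 gives the classification.

| | Exact, non-uniform | Exact, uniform | FPRAS, non-uniform | FPRAS, uniform |
|---|---|---|---|---|
| **Naive** | never | never | never | never |
| **Duplicate-free** | never | all relations unary | one relation, which is unary | all relations unary |
| **Codd** | never | all relations unary | always | always |

*Table 1. Conditions on the relations of a UCQ $q$ under which $\#\mathsf{BComp}(q)$ is in FP (left) or has an FPRAS (right). In all other cases it is #P-hard (left), or has no FPRAS unless NP = RP (right).*

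*One unary relation is already hard.* This is our main result (Propositions 3.4 and 4.4). The problem is to count the distinct load vectors obtained by placing balls of weights $w_1,\dots,w_n$ in $d$ labeled bins. This is also the number of monomials of the power sum
$$\prod_{i=1}^n\big(X_1^{w_i}+\dots+X_d^{w_i}\big).$$
We show that this number is #P-hard to compute and has no FPRAS unless NP = RP, with $w$ and $d$ in unary.

*Codd tables are hard without ground facts.* The reduction of [1] for uniform Codd tables stores a graph in ground facts, which absorb unwanted values of the nulls. With bags, ground facts absorb nothing. We prove #P-hardness for binary tables that are described by just two integer vectors (Proposition 3.2).

*The two semantics are incomparable, assuming NP ≠ RP.* Uniform unary naive tables are tractable for sets and inapproximable for bags. Non-uniform Codd tables are inapproximable for sets [1], but have an FPRAS for bags.

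**Organization of the article.** Section 2 fixes notation. Sections 3 and 4 treat exact and approximate counting. Section 5 discusses related work, and Section 6 concludes.

## 2. Preliminaries

**Incomplete databases.** A *naive table* $D$ is a finite bag of facts over constants and nulls, with a finite nonempty domain of constants for each null. Domains and repeated facts are listed explicitly, so multiplicities are in unary. A fact is *ground* if it has no null. The table is *uniform* if all domains are equal, and *duplicate-free* if no fact is repeated. It is *Codd* if each null occurs once, counting repetitions of facts.

A valuation $\nu$ maps each null into its domain. The *completion* $\nu(D)$ is the bag obtained by substitution, where the multiplicities of facts that become equal are added.

**Example 2.1.** The table $R(\bot_1),R(\bot_2),R(\bot_3),R(\bot_3)$ with domain $\{a,b\}$ has eight valuations and three set completions. It has five bag completions, since $R(a)$ can occur from zero to four times.

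**Queries and counting problems.** A UCQ is a nonempty finite disjunction of nonempty, existentially closed conjunctions of relational atoms. Atoms have positive arity and contain no constants. A bag satisfies $q$ if its underlying set does. The query is fixed and, as in [1], the input is over the set $\mathrm{sig}(q)$ of its relation symbols.

#P-hardness refers to Turing reductions. An FPRAS returns a $(1\pm\varepsilon)$-approximation with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

For lower bounds, the query can be ignored.

**Lemma 2.2.** *Suppose that a schema can be mapped injectively into $\mathrm{sig}(q)$ without decreasing arities. Then counting all completions over that schema reduces parsimoniously to $\#\mathsf{BComp}(q)$. The reduction preserves being uniform, duplicate-free or Codd.*

*Proof.* Rename the relations and fill the extra columns with a fixed constant. Then add a set of ground facts, over fresh constants, that satisfies $q$. Both operations are injective on completions, and every resulting completion satisfies $q$. ∎

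**Sumsets.** For sets of vectors, $A+B=\{a+b:a\in A,\ b\in B\}$. We write $k*A$ for the sum of $k$ copies of $A$, with $0*A=\{0\}$. For a vector $k$ of natural numbers, $|k|=\sum_i k_i$ and $k!=\prod_i k_i!$.

## 3. Dichotomies for exact counting

Both reductions in this section start from counting numerical three-dimensional matchings. An instance $I$ has a target $T$ and three lists of $m$ integers in $(0,T)$, with total sum $mT$, all in unary. We index the entries by $[3m]$. A *good triple* consists of one index from each list, with entries summing to $T$. Let $\mathrm{sol}(I)$ be the number of partitions of $[3m]$ into good triples.

The hardness of this problem is known [2]. We include a short proof, in the style of [8], of the form that we need.

**Lemma 3.1.** *Computing $\mathrm{sol}(I)$ is #P-hard.*

*Proof.* We reduce from counting perfect matchings [19] in a bipartite graph with two sides numbered $1,\dots,n$ and no isolated vertex. Put $T=13n^2$.

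- A left vertex $u$ contributes to the first list one special entry $4u+1$, and $\deg(u)-1$ entries $4u$.
- A right vertex $v$ contributes to the second list one special entry $8nv-1$, and $\deg(v)-1$ entries $8nv$.
- An edge $uv$ contributes $T-4u-8nv$ to the third list.

A triple is good exactly when it consists of an edge and entries of its two endpoints, of which both or neither are special. In a partition, the edges that receive special entries form a perfect matching. Each perfect matching arises from $\prod_v(\deg(v)-1)!$ partitions, the product being over all vertices. ∎

Since $\mathrm{sol}(I)\le(m!)^2$, it is determined by its residues modulo the first $2m$ primes $p>\max(m,100T)$. These primes are polynomially bounded, and $m!$ is invertible modulo each of them. So it suffices to compute $m!\,\mathrm{sol}(I)\bmod p$ for each such $p$.

Split $[pm]$ into $m$ *blocks* of size $p$, and let $\mathbb Z_p^m$ rotate the blocks independently. We use the standard fact that a finite set acted on by this group has size congruent modulo $p$ to its number of fixed points.

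### 3.1. Codd tables

**Proposition 3.2.** *Counting the completions of a uniform Codd table over one binary relation is #P-hard, even for tables without ground facts. The same holds for non-uniform Codd tables over one unary relation.*

*Proof.* Fix $I$ and $p$. Add $0$, $\lfloor p/5\rfloor$ and $p-T-\lfloor p/5\rfloor$ to the entries of the three lists, respectively. This gives positive integers $r_1,\dots,r_{3m}$ with sum $pm$. Depending on its list, each is within $T$ of $0$, $p/5$ or $4p/5$. As $3T<p/5$, three of them sum to $p$ exactly when their indices form a good triple.

The domain is $[d]$, with $d=pm$. The table has $r_i$ facts $R(i,\bot)$ for each $i\le3m$, and two facts $R(\bot,j)$ for each $j\le d$. All nulls are distinct.

A completion is a $d\times d$ matrix of multiplicities $X=A+B$, where $A$ and $B$ are nonnegative integer matrices. The row sums of $A$ are $r_1,\dots,r_{3m},0,\dots,0$, and every column of $B$ sums to $2$. The group $\mathbb Z_p^m$ acts on completions by permuting columns.

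Let $X=A+B$ be a fixed point. The columns of $X$ in block $b$ all equal some vector $X_b$. Write $|X_b|=h_b+2$. Every column of $A$ in that block sums to $h_b$, so $h_b\ge0$ and $\sum_bh_b=m$.

Each of the first $3m$ rows of $A$ is nonzero. It therefore belongs to the support of some $X_b$ with $h_b\ge1$. Hence
$$3m\le\sum_{b:\,h_b\ge1}(h_b+2)\le\sum_b3h_b=3m.$$
Equality forces every $h_b$ to be $1$, and the $X_b$ to be the indicator vectors of triples that partition $[3m]$. The nonzero entries of $A$ in the rows of the $b$-th triple are then exactly its nonzero entries in block $b$. These sum to $p$, so the triple is good.

Conversely, take an ordered partition into good triples, and let $X$ be the corresponding matrix. Give $r_i$ of the $p$ columns of block $b$ to each row $i$ of the $b$-th triple. This defines $A$ with one $1$ per column, and $B=X-A$ is as required.

There are thus $m!\,\mathrm{sol}(I)$ fixed points, which proves the first claim. For the second, regard each pair $(i,j)$ as one constant, so that each null ranges over a row or a column. ∎

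### 3.2. Naive tables

Let $N(w,d)$ be the number of load vectors obtained by placing balls with positive integer weights $w=(w_i)_i$ in $d$ labeled bins. It is the number of completions of the table with domain $[d]$ that contains $w_i$ copies of $R(\bot_i)$ for each $i$.

A standard projection lets us design the weights as vectors.

**Lemma 3.3.** *Given integer vectors $v_1,\dots,v_t$ in unary, one can compute in polynomial time a positive integer $Q$ and integers $w_1,\dots,w_t\in[Q,4Q/3)$, all polynomially bounded, with the following property. Two multisets of indices of the same size $s\le3$ have equal total weight if and only if they have equal vector sum.*

*Proof.* Let $\Delta$ be the set of nonzero differences between two such vector sums. Choose a vector $\xi$ with entries in $\{0,\dots,|\Delta|\}$ such that $\xi\cdot z\ne0$ for all $z\in\Delta$. This can be done one coordinate at a time, because each $z$ forbids at most one value at its last nonzero coordinate. With $H=\max_i|\xi\cdot v_i|$, take $w_i=\xi\cdot v_i+7H+1$ and $Q=6H+1$. ∎

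With these weights, a bin has exactly $s\le3$ balls if and only if its load lies in $[sQ,(s+1)Q)$.

**Proposition 3.4.** *Computing $N(w,d)$ is #P-hard, with $w$ and $d$ in unary.*

*Proof.* Fix $I$ and $p$. For an index $i\in[3m]$ with entry $a$, let $g_i$ be
$$(1,0,-1,a),\qquad(-1,1,0,a)\qquad\text{or}\qquad(0,-1,1,a-T),$$
according to its list. For each $i$ and each *label* $t\in\{1,\dots,p-1\}\cup\{3p\}$, create a ball with vector $(e_i,t\,g_i)$, where $e_i$ is the $i$-th unit vector. Choose weights by Lemma 3.3.

*Claim.* Suppose that $p$ disjoint nonempty sets of balls have equal weight, and that one of them has at most three balls. Then there is a good triple such that each set has exactly one ball for each of its indices, and no other ball.

The sets have the same size and vector sum, and hence the same multiset of indices. Each index has only $p$ balls. So no index is repeated in a set, and the sets use all balls of the indices that occur.

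Suppose that some list is not represented, and take one that is. One of the first three coordinates of the $g_i$ is nonzero on just these two lists. In each set, this coordinate gives, up to a fixed sign, a sum of one to three labels. This sum is at least $3p$ for a set in which it includes the label $3p$. Since $p>3$, there is also a set in which it does not, and there the sum is smaller than $3p$. This is a contradiction.

So there is one index from each list. The first three coordinates of the $g_i$ now give the differences between the three labels of a set. Each difference is the same for all $p$ sets and sums to zero over them. The three labels of each set therefore have a common value $t$. The last coordinate is $t$ times the difference between the sum of the entries and $T$. It does not depend on $t$, so the triple is good. This proves the claim.

Let $d=pm$, and let $\mathbb Z_p^m$ act on the load vectors that have no zero entry. Take any placement that gives a fixed point. By the claim, applied to the bins of a block, every bin has at least three balls. There are $3d$ balls, so every bin has exactly three. The blocks thus define an ordered partition into good triples, which is determined by the loads.

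Conversely, every such partition gives a fixed point, by placing together the balls of a triple that have equal labels. There are therefore $m!\,\mathrm{sol}(I)$ fixed points. By inclusion–exclusion,
$$\sum_{j=1}^d(-1)^{d-j}\binom dj N(w,j)\equiv m!\,\mathrm{sol}(I)\pmod p. \qquad ∎$$

### 3.3. Bounded multiplicities

The last reduction uses large multiplicities. The next result shows that it must, unless FP = #P.

**Proposition 3.5.** *Fix an integer $c$ and a UCQ $q$ over unary relations. Then $\#\mathsf{BComp}(q)$ is in FP on uniform tables in which each non-ground fact occurs at most $c$ times.*

*Proof.* Let $l=|\mathrm{sig}(q)|$. The *profile* of a null is its vector of multiplicities in the $l$ relations. Let $A$ be the fixed matrix whose columns are all nonzero vectors in $\{0,\dots,c\}^l$, and let $\bar n$ list the number of nulls of each profile. Put $F(b)=\{x\ge0\text{ integral}:Ax=b\}$.

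After subtracting the ground facts, a completion is a sequence $(b_a)$ of vectors in $\mathbb N^l$, indexed by the constants $a$ of the domain, such that
$$\bar n\in\sum_aF(b_a).\tag{1}$$

Call $b\ne0$ *atomic* if $F(b)$ is nonempty and is not of the form $F(b')+F(b'')$ with $b',b''\ne0$. For a fixed $A$ there are only finitely many atomic vectors [14, Corollary 3.6, for the zero ideal].

There are polynomially many $b$ with $|b|\le|D|$, and each $F(b)$ has polynomial size. For each of them with $F(b)\ne\emptyset$, recursive splitting therefore finds in polynomial time a decomposition
$$F(b)=\sum_{\alpha\text{ atomic}}\varphi(b)_\alpha*F(\alpha),\qquad|\varphi(b)|\le|b|.$$
Condition (1) depends only on $\Phi=\sum_a\varphi(b_a)$. This vector has fixed dimension, and $|\Phi|\le|D|$ for every completion. Given $\Phi$, we test (1) by computing a sumset in fixed dimension.

The *type* of a constant is the set of relations that contain it. The truth of $q$ depends only on the set of types that occur. The type of a constant $a$ of the domain is determined by $b_a$ and the ground facts, and all other constants have fixed types. We can therefore count the sequences $(b_a)$ by dynamic programming over the domain. A state records the partial sum $\Phi$ and the set of types seen, so there are polynomially many states. ∎

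**Theorem 3.6 (dichotomy).** *Let $q$ be a UCQ. On uniform Codd tables and on uniform duplicate-free tables, $\#\mathsf{BComp}(q)$ is in FP if all relations of $q$ are unary, and is #P-hard otherwise. In the other four settings of Table 1 it is #P-hard for every $q$. On Codd tables it belongs to #P.*

*Proof.* Combine Lemma 2.2 with Propositions 3.2, 3.4 and 3.5, noting that the tables of Proposition 3.2 are duplicate-free. For membership in #P, guess a vector of multiplicities, check $q$, and check by bipartite matching that the vector is a completion. ∎

## 4. Approximating the number of completions

### 4.1. Codd tables

We begin with the upper bound, which is a short application of known results.

**Proposition 4.1.** *For every UCQ $q$, the problem $\#\mathsf{BComp}(q)$ has an FPRAS on Codd tables.*

*Proof.* Number the possible ground facts $1,\dots,m$. Let $I_i\subseteq[m]$ be the set of possible values of the $i$-th fact of $D$, for $1\le i\le n$. The completions form the set $S=\{e_{j_1}+\dots+e_{j_n}:j_i\in I_i\}$.

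Put $I_0=[m]$, and consider the bipartite graph with edges $(i,j)$ for $0\le i\le n$ and $j\in I_i$. Its *root polytope* $\Pi$ is the convex hull of the corresponding vectors $(e_i,e_j)$. Postnikov [16, Sections 12 and 14] proves the following.

- The full-dimensional simplices spanned by vertices of $\Pi$ correspond to the spanning trees of the graph. Each has normalized volume $1$.
- In any triangulation of $\Pi$ by such simplices, the map from a tree to $(\deg(j)-1)_{j\in[m]}$ is a bijection onto $S$.

Thus $|S|$ is the normalized volume of $\Pi$. Membership in $\Pi$ is a linear program, so this volume has an FPRAS and $\Pi$ can be sampled almost uniformly [6, 11].

Give the $k$-th edge the cost $2^k$. No cycle has alternating cost zero, so these costs define a regular triangulation. The simplex that contains a point is found by computing the cheapest convex representation of the point. Polynomial precision suffices, since the simplices are unimodular. We can therefore sample $S$ almost uniformly.

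It remains to estimate the fraction of $S$ that satisfies $q$. Let $a$ bound the number of atoms in a disjunct of $q$. If some valuation $\nu^*$ satisfies $q$, then at most $a$ facts of $D$ witness this. Given any completion, choose a valuation for it and overwrite that valuation by $\nu^*$ on these facts. The new completion satisfies $q$, and it determines the old one once the overwritten values are known. The fraction is therefore zero or at least $m^{-a}$, and polynomially many samples suffice. ∎

### 4.2. From independent sets to sumsets

Let $\mathrm{IS}(G)$ be the number of independent sets of $G$. On graphs of maximum degree at most $25$, it has no FPRAS unless NP = RP [5]. This also excludes a randomized polynomial-time approximation within any constant factor. Indeed, applying one to $O(1/\varepsilon)$ disjoint copies of $G$ and taking a root would give an FPRAS.

We express $\mathrm{IS}(G)$ through sizes of sumsets. The idea is to give each vertex a cube, so that adjacent vertices share directions and the sum of their cubes is small.

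Fix such a graph $G=(V,E)$, with $n=|V|$. Let $\mu$ be the least integer such that $\mathrm e^{\mathrm e}(3/4)^{\mu/2}\le1/n$, and let $h=25\mu$. Then $2^h$ is polynomial in $n$.

For each edge, create $\mu$ *slots* that belong to both endpoints. Add slots that belong to a single vertex until each vertex $u$ has a set $C_u$ of exactly $h$ slots. For $k\in\mathbb N^V$ and a slot $c$, put $k(c)=\sum_{u:\,c\in C_u}k_u$, so that $\sum_ck(c)=h|k|$. Define
$$\omega(k)=\prod_c\frac{k(c)+1}{2^{k(c)}},\qquad Z(z)=\sum_{k\in\mathbb N^V}\frac{z^{|k|}}{k!}\,\omega(k).$$

**Lemma 4.2.** $\ \mathrm{IS}(G)\le\sum_{k\in\{0,1\}^V}\omega(k)\le Z(1)\le Z(\mathrm e^{1/n})\le\mathrm e^2\,\mathrm{IS}(G)$.

*Proof.* A factor of $\omega(k)$ equals $1$ if $k(c)\le1$, and is at most $3/4$ otherwise. Thus $\omega(k)=1$ for the indicator of an independent set, and only the last inequality needs an argument.

Call $u$ *bad* if $k_u\ge2$, or if $k_u=1$ and $k_v\ge1$ for some neighbor $v$. The other vertices in the support of $k$ form an independent set. Each bad vertex has at least $\mu$ slots with $k(c)\ge2$, and each slot belongs to at most two vertices. With $b$ bad vertices we therefore have $\omega(k)\le(3/4)^{\mu b/2}$. For $z=\mathrm e^{1/n}$, summing over the independent set, the bad vertices and their values gives
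$$Z(z)\le z^n\,\mathrm{IS}(G)\,\big(1+\mathrm e^{z}(3/4)^{\mu/2}\big)^n\le\mathrm e^2\,\mathrm{IS}(G).\qquad ∎$$

Our tables cannot produce cubes directly. We start instead with independent vectors for their corners, and impose the linear identities of the cubes by adding long segments.

Introduce a *symbol* $P(u,S)$ for each $u\in V$ and $S\subseteq C_u$, and treat the symbols as linearly independent vectors. Order the slots. For each slot $c$, choose a vertex $u_c$ to which it belongs, and put
$$y_c=P(u_c,\{c\})-P(u_c,\emptyset).$$
For each symbol $P(u,S)$ with $S\ne\emptyset$ that is not one of the $P(u_c,\{c\})$, define a *rule*
$$\rho=P(u,S)-P(u,S\setminus\{c\})-y_c,\qquad\text{where }c=\min S.$$
The rules have three properties.

1. Each has the form $P_1+P_2-P_3-P_4$, with four distinct symbols. Its coefficients sum to zero on the symbols of each vertex.
2. The rules and the $y_c$ are linearly independent. To see this, order the symbols by $|S|$, with the $P(u_c,\{c\})$ first among those of size one. Each of these vectors then has a different last symbol.
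3. Each $P(u,S)$ equals $P(u,\emptyset)+\sum_{c\in S}y_c$ plus a sum of distinct rules, by induction on $|S|$.

A *realization* represents the symbols by linearly independent integer vectors, and writes each rule as a sum of eight integer vectors, called its *moves*. Each rule must have *private coordinates*, on which all symbols and all moves of other rules vanish. We require that a linear combination of its moves vanishes on these coordinates only if the eight coefficients are equal.

Let $M$ be the total number of moves, and put $\Lambda=nM$. For $k\in\mathbb N^V$ and a vector $\ell$ of natural numbers indexed by the moves $r$, define
$$A(k)=\sum_uk_u*\{P(u,S):S\subseteq C_u\},\qquad B(\ell)=\sum_r\ell_r*\{0,r\}.$$

**Lemma 4.3.** *In every realization,*
$$\omega(k)\prod_r(\ell_r+1)\ \le\ 2^{-h|k|}\,|A(k)+B(\ell)|\ \le\ \omega(k)\prod_r(\ell_r+1+|k|).$$

*Proof.* The moves and the $y_c$ are linearly independent. Indeed, the private coordinates show that a vanishing combination of them is a combination of rules and the $y_c$, and property 2 applies.

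By property 3, each element of $A(k)$ has the form
$$\sum_uk_uP(u,\emptyset)+\sum_cs_cy_c+\sum_rt_rr,$$
with integers $0\le s_c\le k(c)$ and $0\le t_r\le|k|$. There are $2^{h|k|}\omega(k)$ vectors $(s_c)$ in this range, which gives the upper bound. Each of them occurs, because the sets $S$ can be chosen independently slot by slot. Different vectors $(s_c)$ give disjoint translates of $B(\ell)$, which gives the lower bound. ∎

### 4.3. Naive tables

We can now prove the main lower bound.

**Proposition 4.4.** *The function $N(w,d)$, with $w$ and $d$ in unary, has no FPRAS unless NP = RP.*

We use so many bins that almost all load vectors have at most two balls per bin. The only ambiguity is then which pair of balls produced a given load. We design the weights so that these ambiguities form a realization.

**The types of balls.** The set $W$ of types contains:

- two *light* types $a_P,b_P$ for each symbol $P$;
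- four light types $o_0,\dots,o_3$ and eight *heavy* types $s_j$, $j\in\mathbb Z_8$, for each rule.

The words light and heavy refer to the number of balls that a type will have. We identify types with the unit vectors of $\mathbb Z^W$, and represent $P$ by $a_P+b_P$. For a rule $\rho=P_1+P_2-P_3-P_4$, put
$$(x_0,\dots,x_7)=(a_{P_1},a_{P_2},b_{P_1},b_{P_2},a_{P_3},a_{P_4},b_{P_3},b_{P_4}).$$
Its moves are
$$r_j=\begin{cases}(x_j+s_j)-(o_j+s_{j+1})&\text{for }0\le j\le3,\\ (o_{j-4}+s_j)-(x_j+s_{j+1})&\text{for }4\le j\le7.\end{cases}$$
They sum to $\rho$. This is a realization, with the $s_j$ and $o_j$ as private coordinates.

A *pair* is a vector $a+b$ with $a,b\in W$, possibly equal. The two pairs displayed in a move are its *sides*. No pair is a side of two moves.

Call a rational combination of symbols *balanced* if its coefficients sum to zero for each vertex. A nonzero balanced integer vector has $\ell_1$-norm at least $4$. Equality holds only for the difference of two symbols of one vertex. Let $U$ be the rational span of the moves and the balanced vectors. The next lemma says that $U$ creates no unintended coincidences.

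**Lemma 4.5.** *If two distinct pairs differ by a vector $z\in U$, then they are symbols of the same vertex, or the two sides of a move.*

*Proof.* The vector $z$ is integral and $\|z\|_1\le4$. Write it as a balanced vector plus a combination of moves. Call a rule *active* if the coefficients $t_0,\dots,t_7$ of its moves are not all equal. An inactive rule contributes a balanced vector.

For each rule we have $z(s_j)=t_j-t_{j-1}$ and $z(o_j)=t_{j+4}-t_j$. In particular, the $t_j$ differ by integers. For an active rule, the coordinates $s_j$ contribute at least $2$ to $\|z\|_1$. If they contribute exactly $2$, then $t$ is a constant plus the indicator of a nonempty proper interval of $\mathbb Z_8$. Such an interval is not invariant under adding $4$, so some $o_j$ also contributes. Each active rule thus contributes at least $3$, and at most one rule is active.

If no rule is active, then $z$ is balanced, and is the difference of two symbols of one vertex.

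Suppose that one rule is active. Let $\Gamma$ be the graph on $\mathbb Z_8$ whose edges are all $\{j,j+1\}$, all $\{j,j+4\}$, and $\{0,2\},\{1,3\},\{4,6\},\{5,7\}$. Balanced vectors agree at $a_P$ and $b_P$. Hence $|z(a_{P_1})|+|z(b_{P_1})|\ge|t_0-t_2|$, and similarly for $P_2,P_3,P_4$. It follows that
$$4\ge\|z\|_1\ge\sum_{\{i,j\}\in\Gamma}|t_i-t_j|.$$
The right side is the sum of the sizes of the cuts defined by the sets $\{j:t_j\ge\min t+i\}$, for $i=1,2,\dots$.

The graph $\Gamma$ is simple and $4$-regular. Its only triangles are $012$, $123$, $456$ and $567$, so it contains no $K_4$. A set of two, three or four vertices therefore has at least $6$ outgoing edges, and a single vertex has $4$. So there is exactly one nontrivial cut in the sum, and it separates a single vertex $j$.

Thus $z=\pm r_j+z'$, with $z'$ balanced and integral. The private coordinates account for $3$ units of $\|z\|_1$. If $z'\ne0$, the others account for at least $4-1$ units, which is too many. Hence $z=\pm r_j$.

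In both cases $\|z\|_1=4$, so the two pairs are the positive and negative parts of $z$. ∎

**The weights.** We define a linear map $\pi$ with kernel $U$. Send all types $a_P$, $o_j$ and $s_0$ to distinct unit vectors. Take a further unit vector $g_u$ for each vertex $u$, and put $\pi(b_P)=g_u-\pi(a_P)$ for the symbols $P$ of $u$. For each rule $\rho$, define $\pi(s_1),\dots,\pi(s_7)$ by requiring $\pi(r_0)=\dots=\pi(r_6)=0$. Then also $\pi(r_7)=\pi(\rho)=0$.

Thus $\pi$ vanishes on $U$. Modulo $U$, every vector is a combination of the vectors $a_P$, $o_j$, $s_0$ and $P(u,\emptyset)$, whose images are independent. So the kernel is exactly $U$.

The entries of the vectors $\pi(a)$, $a\in W$, are integers bounded by a constant. Apply Lemma 3.3 to them to obtain weights $w_a\in[Q,4Q/3)$. Group the pairs into *classes* of equal total weight. By Lemma 4.5, the classes are:

- for each vertex, its $2^h$ symbols;
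- for each move, its two sides;
- singletons.

The pairs $2a$ lie in singleton classes, so distinct types have distinct weights.

**The instance.** Put
$$\sigma=|W|\Lambda2^h,\qquad K=100\sigma^4,\qquad d=2^hK^2.$$
Take $K_a=K$ balls of each light type $a$, and $K_a=\Lambda2^hK$ balls of each heavy type. The total number of balls is $\beta\le\sigma K$. All these numbers are polynomial in $n$, and $d-\beta-1\ge0.98K^2$.

For a class $F$, let $\lambda_F=K_aK_b/d$, where $a+b\in F$. This does not depend on the chosen pair. It equals $2^{-h}$ for the class of a vertex and $\Lambda$ for the class of a move. For a vector $\kappa$ of natural numbers indexed by the classes, write $\Sigma(\kappa)=\sum_F\kappa_F*F$ and $\lambda^\kappa=\prod_F\lambda_F^{\kappa_F}$. Define
$$Y(z)=\sum_\kappa\frac{\lambda^\kappa}{\kappa!}\,|\Sigma(\kappa)|\,z^{|\kappa|},\qquad N_0=\frac{d!}{(d-\beta)!\,\prod_aK_a!}.$$

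**Lemma 4.6.** *The number $N$ of load vectors of this instance satisfies*
$$0.9\,N_0Y(1)\le N\le1.1\,N_0Y(1).$$

*Proof.* Call a load vector *sparse* if its entries are smaller than $3Q$. Equivalently, any placement that gives it has at most two balls per bin.

*Almost all load vectors are sparse.* Given a non-sparse vector, choose a placement for it and a bin with at least three balls. Moving two of these balls to two different empty bins produces at least $\binom{d-\beta}2$ distinct load vectors. The original vector is recovered from any of them by merging two nonzero entries into a third, which can be done in at most $\beta^3/2$ ways. The number of non-sparse vectors is therefore at most
$$N\,\frac{\beta^3}{(d-\beta-1)^2}\le0.02\,N.$$

*Counting sparse vectors.* A sparse vector determines the number $\kappa_F$ of bins whose load is the weight of the class $F$. It also determines the number $K_a-x_a$ of bins of load $w_a$. The data $(\kappa,x)$ are feasible exactly when $x\in\Sigma(\kappa)$ and $x_a\le K_a$ for all $a$. The number of load vectors with these data is
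$$\frac{d!}{(d-\beta+|\kappa|)!\ \kappa!\ \prod_a(K_a-x_a)!}=N_0\,\frac{\lambda^\kappa}{\kappa!}\,\theta(\kappa,x),$$
where
$$\theta(\kappa,x)=\prod_a\prod_{i=0}^{x_a-1}\Big(1-\frac i{K_a}\Big)\ \prod_{i=1}^{|\kappa|}\frac d{d-\beta+i}.$$
Here we used $\prod_aK_a^{x_a}=\lambda^\kappa d^{|\kappa|}$. Since $\theta$ vanishes when some $x_a>K_a$, we may sum over all $\kappa$ and all $x\in\Sigma(\kappa)$. We have
$$1-\frac{4|\kappa|^2}K\ \le\ \theta(\kappa,x)\ \le\ \Big(\frac d{d-\beta}\Big)^{|\kappa|}.\tag{2}$$
For the lower bound we may assume that $4|\kappa|^2<K$. Then the first part of $\theta$ has $2|\kappa|$ factors, each at least $1-2|\kappa|/K$. The second part is at least $1$, because $|\kappa|\le\beta$.

Let $\Theta=\sum_F\lambda_F|F|$, so that $\Theta\le\beta^2/d\le\sigma^2$. The inequality $|\Sigma(\kappa)+F|\le|\Sigma(\kappa)|\,|F|$ gives $Y'\le\Theta Y$, coefficient by coefficient. Consequently $Y$ converges everywhere, and
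$$Y''(1)+Y'(1)\le2\sigma^4Y(1),\qquad Y(z)\le\mathrm e^{\Theta(z-1)}Y(1)\quad\text{for }z\ge1.$$
By (2), the number of sparse vectors divided by $N_0Y(1)$ is at least $1-8\sigma^4/K=0.92$. It is at most $\exp(\sigma^2\beta/(d-\beta))\le1.02$. Together with the bound on non-sparse vectors, this proves the lemma. ∎

*Proof of Proposition 4.4.* Split $\kappa$ into its part $k$ on the classes of vertices, its part $\ell$ on the classes of moves, and its part on singletons. Then $\Sigma(\kappa)$ is a translate of $A(k)+B(\ell)$.

In $Y(1)$, the sum over $\kappa_F$ for a singleton class $F$ gives a factor $\mathrm e^{\lambda_F}$. For the other classes we apply Lemma 4.3, and sum over each $\ell_r$ using
$$\sum_{i\ge0}\frac{\Lambda^i}{i!}(i+1+j)=\mathrm e^\Lambda(\Lambda+1+j).$$
Let $J=(\Lambda+1)^M\exp(\sum_F\lambda_F)$, where $F$ ranges over the singletons and the classes of moves. Since $(1+|k|/(\Lambda+1))^M\le\mathrm e^{|k|/n}$, we obtain
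$$Z(1)\le Y(1)/J\le Z(\mathrm e^{1/n}).$$
Lemmas 4.2 and 4.6 now give
$$0.9\,\mathrm{IS}(G)\le\frac N{N_0J}\le9\,\mathrm{IS}(G).$$
The number $N_0J$ can be computed within a factor of $2$ in polynomial time, because the exponent in $J$ is a polynomially bounded rational. An FPRAS for $N$ would thus approximate $\mathrm{IS}(G)$ within a constant factor, which implies NP = RP. ∎

### 4.4. Duplicate-free tables

Two cases remain. The first uses a simpler realization.

**Proposition 4.7.** *Counting the completions of non-uniform duplicate-free tables over two unary relations has no FPRAS unless NP = RP.*

*Proof.* Call the relations $R$ and $S$, and identify ground facts with unit vectors. Use each symbol $P$ as a constant, and represent it by $R(P)$. Write $T(o)=R(o)+S(o)$. For a rule $P_1+P_2-P_3-P_4$, take fresh constants $o_1,\dots,o_4$ and the moves
$$R(P_1)-R(o_1),\quad R(P_2)-R(o_2),\quad R(o_3)-R(P_3),\quad R(o_4)-R(P_4),$$
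$$T(o_1)-T(o_3),\quad T(o_2)-T(o_4),\quad S(o_4)-S(o_1),\quad S(o_3)-S(o_2).$$
Each coordinate $R(o_i)$ or $S(o_i)$ occurs in exactly two moves, with opposite signs. These coordinates connect all eight moves, so we have a realization.

For each move, create $\Lambda$ nulls whose domain consists of its two constants. Each of them occurs once in $R$, once in $S$, or once in both, as the move requires. Together these nulls contribute a translate of $B(\Lambda,\dots,\Lambda)$.

For each vertex $u$, add a fact $R(\bot_u)$. The domain of $\bot_u$ consists of the $2^h$ symbols of $u$, and $2^h$ constants used nowhere else. A completion reveals which of the latter constants are chosen. The number of completions is therefore
$$\sum_{k\in\{0,1\}^V}2^{h(n-|k|)}\,|A(k)+B(\Lambda,\dots,\Lambda)|.$$
By Lemmas 4.2 and 4.3, this number divided by $2^{hn}(\Lambda+1)^M$ lies between $\mathrm{IS}(G)$ and $\mathrm e^2\,\mathrm{IS}(G)$. ∎

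**Proposition 4.8.** *Counting the completions of duplicate-free tables over one binary relation has no FPRAS unless NP = RP, even with the uniform domain $\{0,1\}$.*

*Proof.* Take a simple graph with $m$ edges and maximum cut size $c$. Add $m$ disjoint edges on new vertices. The cut sizes of the new graph are exactly $0,1,\dots,c+m$.

Let $D_L$ contain $R(\bot_u,\bot_v)$ and $R(\bot_v,\bot_u)$ for each edge $uv$, and $R(\bot_i,\bot_i)$ for $L$ further nulls $\bot_i$. A completion is determined by the multiplicities of $R(0,1)$ and $R(0,0)$. The first is a cut size. For each cut size, the second ranges over $X+\{0,\dots,L\}$, for a nonempty $X\subseteq\{0,\dots,4m\}$ that does not depend on $L$. When $L\ge4m$, this is an interval with $\max X-\min X+L+1$ elements.

Hence $D_{4m+1}$ has exactly $c+m+1$ more completions than $D_{4m}$. Both counts are $O(m^2)$, so an FPRAS would find them exactly with high probability. Maximum cut is NP-hard [8], so NP would be contained in BPP. This implies NP = RP [13]. ∎

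**Theorem 4.9 (dichotomy).** *Let $q$ be a UCQ. Then $\#\mathsf{BComp}(q)$ has an FPRAS*

1. *on Codd tables;*
2. *on uniform duplicate-free tables, if all relations of $q$ are unary;*
3. *on non-uniform duplicate-free tables, if $q$ uses one relation and it is unary.*

*In every other case of Table 1, it has no FPRAS unless NP = RP.*

*Proof.* The first two items follow from Propositions 4.1 and 3.5. The third follows from the first, since a duplicate-free table over one unary relation is Codd. The lower bounds follow from Lemma 2.2 and Propositions 4.4, 4.7 and 4.8. ∎

## 5. Related Work

**Incomplete databases.** The closest work is [1], which supplies the problems and the classification under set semantics. Proposition 4.8 borrows its idea of ruling out an FPRAS with tables that have few completions. Incomplete information under bag semantics has been studied for query answering [4, 9]. We know of no earlier classification for counting bag completions, and of no earlier hardness result for counting the monomials of a power sum given in unary.

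**Lattice points and matrices.** Bag completions of Codd tables are the integer points of Minkowski sums of coordinate simplices. When each domain has two elements and the relation is unary, they are the outdegree sequences of a graph. These are equinumerous with its forests [17], so the non-uniform half of Proposition 3.2 also follows from the hardness of counting forests [10]. That argument does not apply to uniform tables, whose domains cannot encode a graph.

Recent work [20] proves #P-hardness results for counting matrices with prescribed unary margins. Its inputs resemble those of Proposition 3.2, but the function is different. The matrices that we count have no prescribed margins, and each is counted once however many decompositions $A+B$ it has.

On the algorithmic side, there are now approximation schemes for common bases of two matroids [3] and of two integer polymatroids [15]. The latter gives another way to approximate $|S|$ in Proposition 4.1. That proposition involves no new algorithmic technique.

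**Techniques.** Cancelling orbits modulo a prime is standard in modular counting; see, for example, [7]. Lemma 3.3 is a standard construction of a Freiman isomorphism [18]. Adding long segments to a set effectively reduces it modulo the lattice that they span, an idea familiar from the study of sumset growth [12]. Our contribution is to make these mechanisms work inside tables as restricted as one unary relation over a common domain.

## 6. Final Remarks

The tractability theorem of [1] for unary relations and uniform domains extends to bag completions when input multiplicities are bounded by a constant. Without that bound, a single relation makes counting #P-hard, and rules out an FPRAS unless NP = RP.

Two quantitative questions remain. Proposition 3.5 relies on a finiteness theorem, and we have not determined how its exponent must grow with the bound on multiplicities. We also do not know the best approximation factor for $N(w,d)$ that can be achieved in polynomial time.
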